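# Mixing Every Correction of a Weather Forecast: The Minimax CRPS Regret of Generative Post-Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online aggregation of $N$ probabilistic forecasts has logarithmic CRPS regret against their best static mixture. In practice, forecasts are also corrected, by removing biases, adding noise and applying random nonlinear maps. We determine the minimax regret over $T$ arbitrary rounds against all mixtures of such corrections. A correction is any bounded analytic function of $D$ covariates, and the mixing distribution is unrestricted. The regret is $\Theta(N\ln T)$ for $D=0$ and $\Theta(N\ln^2T)$ for $D=1$, and one ridge regression per frequency attains both rates. For forecasts generated from $D\ge2$ observed covariates, it is $T^{(D-1)/(2D+1)}$ up to logarithmic factors. The lower bounds need only affine corrections. Analytic generators are therefore as easy to compete with as mixtures of linear regressions, up to logarithms, and polylogarithmic regret ends at two covariates.

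## 1 Introduction

No weather model is best in all places and seasons, so forecasters combine several. Dhanuka et al. [1] gave this practice a guarantee under the continuous ranked probability score (CRPS). For outcomes in $[a,b]$, their aggregator has regret at most $\frac{(b-a)(N-1)}2\ln T+O(1)$ against the best fixed mixture of $N$ experts.

A mixture can only reweight what the experts already predict. If every model is too cold, then so is every mixture. Post-processing therefore changes the ensemble members themselves. Ensemble dressing adds noise [2], Bayesian model averaging adds affine corrections [3], super-ensembles regress on several models [4], and generative methods pass covariates and noise through a network [5,6]. In [1], learned structure enters through one network trained offline. The guarantee covers that network, but not the post-processor that turns out to be best after deployment.

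We ask what it costs to compete with that post-processor. The methods above all amount to static mixtures over a continuum of *corrected* experts. This class is infinite-dimensional and has polynomial metric entropy, so the volume argument of [1] does not yield logarithmic regret for it.

**Key Contributions:**

1. **Logarithmic regret against infinite mixtures:** We compete with all mixtures of $N$ experts, each with its own arbitrary error distribution, at regret $\frac{b-a}{\pi}(N\ln(1+T)+N+1)$. For $N\ge3$ the leading coefficient is below the one proved in [1] for uncorrected experts. With one covariate the regret is $O(N\ln^2T)$.
2. **The exponent for several covariates:** Against all analytic generators driven by $D\ge2$ observed covariates, the regret is $\tilde O(T^{(D-1)/(2D+1)})$. Neither the noise law nor the data sequence needs any regularity.
3. **Matching lower bounds:** The first two rates are optimal up to constants and the third up to logarithms.

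Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the method and Section 5 the theorems. Complete proofs are in the appendices.

## 2 Related Work

**Online learning with CRPS:** V'yugin and Trunov [7] proved that CRPS is mixable, and [1] applies this over the simplex. Dzhamtyrova and Kalnishkan [8] compete with the best single linear point predictor. These are the closest results to ours, and their comparators are finite-dimensional. Splitting a loss into coordinates is an established idea. It is used for integral losses, including characteristic function discrepancies, in [9], for quantile levels in [10], and with a final projection for the Brier score in [11].

**Distributional regression:** For independent data, [12] gives oracle inequalities for CRPS. Minimax rates are known when the conditional law varies smoothly with the covariates, and they agree with those of mean regression [13,14]. Our comparators may have moving atoms, and their rate is polynomially slower than that for their means when $D\ge2$. Mixtures of affine corrections are random coefficient models, usually studied with a smooth mixing density [15]. Their CDFs are mixtures of half-space indicators in $\mathbb R^{D+1}$, with entropy $\delta^{-2(D+1)/(D+2)}$ at scale $\delta$ [16]. Balancing this against $T\delta^2$ suggests regret $T^{1/3},T^{2/5},T^{3/7}$ for $D=0,1,2$. The true orders are $\ln T$, $\ln^2T$ and, up to logarithms, $T^{1/5}$.

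**Tools:** We use online ridge regression [17,18], its loss identity [19], the offset form of minimax duality [20], and the van Trees inequality [21]. The geometric input is Guth–Katz polynomial partitioning, in the form of [22], with the component bound of [23]. Partitions with few crossings were used to approximate mixtures of ridge functions in [24]. Our greedy dictionary resembles that of [25].

## 3 Problem Formulation

### 3.1 Preliminaries

**Forecasts and observations.** In round $t\in[T]$, each expert $n\in[N]$ announces a law $P_{n,t}$ for a pair $(X,Z)\in[0,1]\times[-1,1]^D$. Here $X$ is an ensemble member and $Z$ holds its covariates. These might be $X$ itself, ensemble means and spreads, or outputs of an offline network. The learner issues a CDF $\hat F_t$ and then observes $y_t\in[0,1]$.

For outcomes in $[a,b]$, all regrets scale by $b-a$. Running one learner per grid point gives the same bounds for the spatial average, with a separate comparator at each point.

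**Loss.** Let $\varphi_F$ be the characteristic function of $F$, and let $\Lambda(d\omega)=d\omega/(\pi\omega^2)$ on $(0,\infty)$. Plancherel's theorem gives $\int_{\mathbb R}(F-G)^2=\int|\varphi_F-\varphi_G|^2d\Lambda$. In particular,
$$
\mathrm{CRPS}(F,y)=\int_{\mathbb R}\big(F(x)-\mathbf 1\{x\ge y\}\big)^2dx=\int|\varphi_F(\omega)-e^{i\omega y}|^2\,\Lambda(d\omega).\tag{1}
$$

### 3.2 Mixtures of corrected experts

Fix $\beta>0$ and $B\ge1$, and let $E=\{\cos s:|\mathrm{Im}\,s|\le\beta\}$, a filled ellipse around $[-1,1]$. A *correction* is a real function on $[-1,1]^D$ that extends holomorphically to $E^D$ with modulus at most $B$. Let $\mathcal A$ be the set of corrections. For $D=0$ they are the constants in $[-B,B]$.

A *mixture* is any probability measure $\rho$ on $[N]\times\mathcal A$. Its forecast $F_t^\rho$ is the law of
$$
X+f(Z),\qquad (n,f)\sim\rho,\quad (X,Z)\sim P_{n,t}.
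$$
Taking $f=0$ gives the comparators of [1]. The case $D=0$ is ensemble dressing, and $D=1$ with $Z=X$ contains Bayesian model averaging with bounded slopes. Unbounded additive noise is covered after replacing $B$ by $2B+1$, since clipping it to $[-B-1,B+1]$ cannot increase (1).

The *regression model* is the case $N=1$, $X=0$ and $Z=z_t$ deterministic. A comparator then outputs $G(z_t,\text{noise})$, where the noise law is arbitrary and $G(\cdot,\text{noise})\in\mathcal A$. For suitable $\beta$ and $B$, this includes all tanh networks of a given architecture with bounded weights and noise inputs.

### 3.3 Problem statement

The regret is
$$
\mathrm{Reg}_T=\sum_{t=1}^T\mathrm{CRPS}(\hat F_t,y_t)-\inf_\rho\sum_{t=1}^T\mathrm{CRPS}(F_t^\rho,y_t).
$$
We seek the smallest value that a learner can guarantee on every sequence. Throughout, $T\ge2$ is known. Positive constants $c,C$ and all implied constants depend only on $D,\beta,B$.

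## 4 Method

### 4.1 Spectral aggregation

At a fixed frequency $\omega$, every mixture is nearly linear in finitely many features. Let $m=\lceil C_0(\omega+\ln T)\rceil$ for a large constant $C_0$. Define $u_t(\omega)$ to be the vector with entries
$$
\mathbb E_{P_{n,t}}\exp\big(i\omega X+i\langle k,\arccos Z\rangle\big),\qquad n\in[N],\quad k\in\mathbb Z^D,\quad |k|_\infty\le m,
$$
where $\arccos$ acts coordinatewise. For $D=0$ these are the $N$ characteristic functions of the experts.

Put $Y=\min(1,\omega/2)$. Put $o=e^{i\omega/2}$ for $\omega\le2$, and $o=0$ otherwise. Then $|e^{i\omega y}-o|\le Y$ for all $y\in[0,1]$.

> **Algorithm 1: spectral aggregation.** For each $\omega>0$, set $A_0=Y^2I$ and $b_0=0$. In round $t$:
>
> 1. For each $\omega$, set $A_t=A_{t-1}+u_tu_t^*$ and $\ell_t=u_t^*A_t^{-1}u_t$, and predict
> $$\gamma_t(\omega)=(1-\ell_t)\,b_{t-1}^*A_{t-1}^{-1}u_t+\ell_t\,o.$$
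> If $D\ge1$ and $\omega>T$, use $\gamma_t(\omega)=0$ instead.
> 2. Output the distribution $\hat F_t$ on $[0,1]$ that minimises $\int|\varphi_F-\gamma_t|^2d\Lambda$.
> 3. Observe $y_t$ and set $b_t=b_{t-1}+u_te^{-i\omega y_t}$.

### 4.2 Separating the high frequencies

For $D\ge2$ we treat high frequencies differently. Set
$$
r=T^{1/(2D+1)},\qquad \varepsilon=1/r.
$$
Let $V$ be a sum of $2D$ independent uniform variables on $[-\frac{\varepsilon}{2D},\frac{\varepsilon}{2D}]$, and put $\chi(\omega)=(1-\varepsilon)\mathbb E\cos\omega V$. Then
$$
0\le\chi(\omega)\le\min\{1-\varepsilon,\ (2Dr/\omega)^{2D}\}.\tag{2}
$$
The high-frequency score is
$$
S(F,y)=\int|\varphi_F(\omega)-e^{i\omega y}|^2\,(1-\chi(\omega))\,\Lambda(d\omega).
$$
Proposition 5 below supplies forecasts $H_t$ with small $S$-regret. The *split algorithm* is Algorithm 1 with $\chi\gamma_t+(1-\chi)\varphi_{H_t}$ in place of $\gamma_t$ in Step 2.

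## 5 Theoretical Analysis

### 5.1 Logarithmic regret

**Theorem 1 (At most one covariate).** *Algorithm 1 satisfies*
$$
\mathrm{Reg}_T\le\frac{N\ln(1+T)+N+1}{\pi}\quad(D=0),\qquad\qquad \mathrm{Reg}_T\le CN\ln^2T\quad(D=1).
$$

We use two lemmas. The first collects known facts [17–19].

**Lemma 2 (Ridge regression).** *Let $u_t\in\mathbb C^p$ have entries of modulus at most $1$, and let $v_t\in\mathbb C$ and $\lambda>0$. Put*
$$
A_t=\lambda I+\sum_{s\le t}u_su_s^*,\quad b_t=\sum_{s\le t}u_s\bar v_s,\quad \ell_t=u_t^*A_t^{-1}u_t,\quad \hat v_t=b_{t-1}^*A_{t-1}^{-1}u_t.
$$
*Then $0\le\ell_t<1$, and:*

- *(i) $\sum_t(1-\ell_t)|\hat v_t-v_t|^2=\min_\theta\{\lambda|\theta|^2+\sum_t|\theta^*u_t-v_t|^2\}$;*
- *(ii) $\sum_t\ell_t\le p\ln(1+T/\lambda)$;*
- *(iii) $v_t-b_t^*A_t^{-1}u_t=(1-\ell_t)(v_t-\hat v_t)$.*

**Lemma 3 (One frequency).** *For any mixture $\rho$, put*
$$
R(\omega)=\sum_t|\gamma_t(\omega)-e^{i\omega y_t}|^2-\sum_t|\varphi_{F_t^\rho}(\omega)-e^{i\omega y_t}|^2.
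$$
*If $D=0$, then $R(\omega)\le Y^2(1+N\ln(1+T/Y^2))$. If $D\ge1$, then $R(\omega)\le CY^2N(\omega+\ln T)^D\ln(1+T/Y^2)$ for $\omega\le T$, and $R(\omega)\le T$ for $\omega>T$.*

**Proof sketch.** Frequency $\omega$ has about $N\omega^D$ unknown coefficients and weight $\omega^{-2}$. The integral $\int_1^T\omega^{D-2}d\omega$ is bounded for $D=0$ and logarithmic for $D=1$. See Appendix A.

### 5.2 Regret with several covariates

**Theorem 4 (Two or more covariates).** *In the regression model with $D\ge2$, the split algorithm satisfies*
$$
\mathrm{Reg}_T\le C\,T^{\frac{D-1}{2D+1}}(\ln T)^{2D+2}.
$$

Lemma 3 alone gives the exponent $1-1/D$. The improvement comes from the following result.

**Proposition 5 (High frequencies).** *In the regression model with $D\ge2$, some strategy has $S$-regret at most $Cr^{D-1}(\ln T)^{2D+2}$ against all mixtures.*

**Proof sketch.** The score $S$ is $O(\varepsilon)$, so guessing one bit about the sequence costs only $O(\varepsilon)$ regret. We guess a small sample $\nu$ from the best mixture, and a dictionary of about $r^D$ features.

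In the dual stochastic game, we couple $y_t$ with a whole function $\vartheta_t\sim\nu$. Evaluating $\vartheta_t$ at earlier covariates spreads the noise of round $t$ over earlier rounds. There the curvature of the score absorbs it, at a total cost of about $\varepsilon r^D$.

Because $\vartheta_t$ always has the same law, the remaining error is governed by functions of $z$ alone, of the form $\psi(f(z)-\vartheta(z))$. Polynomial partitioning shows that this error has variance $\varepsilon^3$ per round. The two costs $\varepsilon r^D$ and $\sqrt{\varepsilon^3T}$ both equal $r^{D-1}$. See Appendix B.

### 5.3 Lower bounds

**Theorem 6 (Optimality).** *Let $T\ge\max(C,N^6)$. For every learner, even a randomised one, some sequence forces expected regret at least*
$$
cN\ln T\quad(D=0),\qquad cN\ln^2T\quad(D=1),\qquad c\Big(\frac T{\ln T}\Big)^{\frac{D-1}{2D+1}}\quad(D\ge2,\text{ regression model}).
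$$
*This holds even against mixtures of affine corrections only. For $D=1$ one may require either $X=0$ or $Z=X$.*

**Proof sketch.** We perturb a smooth density of intercepts and slopes by many Fourier modes with random amplitudes. There are about $k^D$ modes at frequency $k$, and each costs $k^{-2}/t$ in round $t$. Cancellation keeps the density nonnegative up to frequency about $r$. See Appendix C.

**Corollary 7 (Offline training).** *In the regression model with $D\ge2$, the minimax expected excess CRPS over the best mixture, given $T$ i.i.d. examples, is $T^{-(D+2)/(2D+1)}$ up to logarithmic factors.*

## 6 Conclusion

An online aggregator can learn every expert's error distribution at the same order of regret as the mixture weights alone. One covariate adds a logarithm. Two make the regret polynomial, with an exponent that is the same for affine and for analytic corrections.

Some questions remain. For $D\ge2$ our bounds differ by logarithmic factors, and the strategy is not efficient. That upper bound covers the regression model, and we have not extended it to corrections of the individual members of general ensembles. Algorithm 1 needs a quadrature in $\omega$ to be run, and we have not evaluated it on data.

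## References

1. S. Dhanuka, S. Iyer, M. Singh, M. More, R. Gupta, D. Gupta, P. Mukhopadhyay, S. Juneja. AdaWeather: Adaptively mixing probabilistic weather forecasts with logarithmic regret. arXiv:2606.02663, 2026.
2. M. Roulston, L. Smith. Combining dynamical and statistical ensembles. *Tellus A*, 2003.
3. A. Raftery, T. Gneiting, F. Balabdaoui, M. Polakowski. Using Bayesian model averaging to calibrate forecast ensembles. *Mon. Weather Rev.*, 2005.
4. T. Krishnamurti et al. Improved weather and seasonal climate forecasts from multimodel superensemble. *Science*, 1999.
5. J. Chen, T. Janke, F. Steinke, S. Lerch. Generative machine learning methods for multivariate ensemble postprocessing. *Ann. Appl. Stat.*, 2024.
6. X. Shen, N. Meinshausen. Engression: extrapolation through the lens of distributional regression. *J. R. Stat. Soc. B*, 2025.
7. V. V'yugin, V. Trunov. Online learning with continuous ranked probability score. arXiv:1902.10173, 2019.
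8. R. Dzhamtyrova, Y. Kalnishkan. Competitive online regression under continuous ranked probability score. *PMLR* 105, 2019.
9. A. Korotin, V. V'yugin, E. Burnaev. Mixability of integral losses. arXiv:1912.07048, 2019.
10. J. Berrisch, F. Ziel. CRPS learning. arXiv:2102.00968, 2021.
11. F. Zhdanov, Y. Kalnishkan. Universal algorithms for probability forecasting. *Int. J. Artif. Intell. Tools*, 2012.
12. C. Dombry, A. Zaoui. Distributional regression: CRPS-error bounds for model fitting, model selection and convex aggregation. arXiv:2411.13974, 2024.
13. R. Pic, C. Dombry, P. Naveau, M. Taillardat. Distributional regression and its evaluation with the CRPS. *Int. J. Forecast.*, 2023.
14. L. Kunkel, M. Trabs, T. Gneiting. Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385, 2026.
15. S. Hoderlein, J. Klemelä, E. Mammen. Analyzing the random coefficient model nonparametrically. *Econometric Theory*, 2010.
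16. J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.
17. V. Vovk. Competitive on-line statistics. *Int. Stat. Rev.*, 2001.
18. K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Mach. Learn.*, 2001.
19. F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. *Theor. Comput. Sci.*, 2013.
20. A. Rakhlin, K. Sridharan. Online non-parametric regression. *COLT*, 2014.
21. R. Gill, B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.
22. L. Guth. A restriction estimate using polynomial partitioning. *J. Amer. Math. Soc.*, 2016.
23. S. Barone, S. Basu. Refined bounds on the number of connected components of sign conditions on a variety. *Discrete Comput. Geom.*, 2012.
24. J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.
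25. Y. Engel, S. Mannor, R. Meir. The kernel recursive least-squares algorithm. *IEEE Trans. Signal Process.*, 2004.
26. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
27. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

# Appendix

## A Proof of Logarithmic Regret

We derive Theorem 1 from Lemma 3, and then prove the two lemmas.

**Proof of Theorem 1.** The set $\{\varphi_F-1:F\text{ supported on }[0,1]\}$ is convex and compact in $L^2(\Lambda)$, because it is isometric to the set of CDFs in $L^2[0,1]$. It contains $e^{i\omega y_t}-1$. Lemma 3, applied to an uncorrected expert, shows that $\gamma_t-1\in L^2(\Lambda)$. Projection onto a closed convex set does not increase the distance to any of its points. Hence
$$
\mathrm{CRPS}(\hat F_t,y_t)\le\int|\gamma_t-e^{i\omega y_t}|^2d\Lambda,\tag{3}
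$$
and the regret against $\rho$ is at most $\int R\,d\Lambda$.

Direct integration gives $\int Y^2d\Lambda=\int Y^2\ln(Y^{-2})\,d\Lambda=1/\pi$. Since $\ln(1+T/Y^2)\le\ln(1+T)+\ln(Y^{-2})$, the bound for $D=0$ follows.

For $D=1$, the range $\omega\le2$ contributes $O(N\ln^2T)$ by the same integrals. The range $\omega>T$ contributes at most $1/\pi$. The rest is at most $CN\ln T\int_2^T(\omega+\ln T)\omega^{-2}d\omega=O(N\ln^2T)$. ∎

**Proof of Lemma 2.** Let $J_t$ be the objective in (i) with only the first $t$ terms. Its minimiser is $\theta_t=A_t^{-1}b_t$, and
$$
J_t(\theta_{t-1}+e)=J_{t-1}(\theta_{t-1})+e^*A_{t-1}e+|e^*u_t-(v_t-\hat v_t)|^2.
$$
Put $a=u_t^*A_{t-1}^{-1}u_t$. The rank-one update formulas give $1-\ell_t=1/(1+a)=\det A_{t-1}/\det A_t$.

If $u_t\ne0$, the least value of $e^*A_{t-1}e$ subject to $e^*u_t=x$ is $|x|^2/a$. The best $x$ is therefore $\ell_t(v_t-\hat v_t)$, and the minimum of the objective increases by $(1-\ell_t)|v_t-\hat v_t|^2$. Both conclusions also hold when $u_t=0$. This proves (iii) and (i).

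Finally, $\sum_t\ell_t\le-\sum_t\ln(1-\ell_t)=\ln\det(A_T/\lambda)$, and $A_T/\lambda$ has trace at most $p(1+T/\lambda)$. This proves (ii). ∎

**Proof of Lemma 3.** The case $D\ge1$, $\omega>T$ is immediate. Otherwise put $v_t=e^{i\omega y_t}$. By convexity, $|\gamma_t-v_t|^2\le(1-\ell_t)|\hat v_t-v_t|^2+\ell_tY^2$. Lemma 2 then gives, for all $\theta$ with $|\theta|\le1$,
$$
\sum_t|\gamma_t-v_t|^2\le\sum_t|\theta^*u_t-v_t|^2+Y^2\big(1+N(2m+1)^D\ln(1+T/Y^2)\big).\tag{4}
$$
For $D=0$, take $\bar\theta_n=\mathbb E_{(n',f)\sim\rho}[\mathbf 1\{n'=n\}e^{i\omega f}]$. Then $|\theta|\le1$ and $\theta^*u_t=\varphi_{F^\rho_t}(\omega)$, as required.

For $D\ge1$, expand
$$
\exp\big(i\omega f(\cos s_1,\dots,\cos s_D)\big)=\sum_{k\in\mathbb Z^D}a_k(f)e^{i\langle k,s\rangle}.
$$
Parseval's identity gives $\sum_k|a_k(f)|^2=1$. When all $|\mathrm{Im}\,s_j|\le\beta$, the left side is within $\omega Be^{\omega B}$ of $1$. Shifting contours gives $|a_k(f)|\le\omega Be^{\omega B-\beta|k|_1}$ for $k\ne0$. Since $\omega\le2Ye^\omega$, a large enough $C_0$ ensures
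$$
\sum_{|k|_\infty>m}|a_k(f)|\le C\omega e^{\omega B-\beta m}\le Y/T.
$$
Take $\bar\theta_{n,k}=\mathbb E_{(n',f)\sim\rho}[\mathbf 1\{n'=n\}a_k(f)]$. This is an average of vectors of norm at most $1$, and $|\theta^*u_t-\varphi_{F_t^\rho}|\le Y/T$. Also $|\varphi_{F_t^\rho}-v_t|\le\min(2,(B+1)\omega)\le CY$. Replacing $\theta^*u_t$ by $\varphi_{F_t^\rho}$ in (4) therefore costs at most $CY^2$ in total. ∎

## B Proof of the Regret Bound for Several Covariates

**Proof of Theorem 4.** By the projection argument for (3) and convexity, the loss of the split algorithm in round $t$ is at most
$$
\int|\gamma_t-e^{i\omega y_t}|^2\chi\,d\Lambda+S(H_t,y_t).
$$
Its regret against $\rho$ is thus at most $\int R\chi\,d\Lambda$ plus the $S$-regret of $(H_t)$. By (2), $\int_0^\infty\omega^{D-2}\chi\,d\omega\le Cr^{D-1}$. Lemma 3 then gives $\int R\chi\,d\Lambda\le C(r^{D-1}+\ln^DT)\ln T$. Proposition 5 bounds the other term. ∎

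The rest of this appendix proves Proposition 5.

### B.1 Reduction to a finite game

Let $\Phi(x)$ be the function $\omega\mapsto e^{i\omega x}-1$ in $L^2((1-\chi)\Lambda)$, viewed as a real Hilbert space. With $\mu(F)=\mathbb E_F\Phi(X)$ we have $S(F,y)=\|\mu(F)-\Phi(y)\|^2$. By (2),
$$
\|\mu(F)-\mu(G)\|^2\ge\varepsilon\int(F-G)^2.\tag{5}
$$
Put $\psi(x)=\frac12\|\Phi(x)\|^2$. We have $\int(1-\cos\omega x)d\Lambda=|x|/2$, and hence $\int(1-\cos\omega x)(1-\cos\omega v)d\Lambda=\frac12\min(|x|,|v|)$. Therefore
$$
\psi(x)=\tfrac12\big[\varepsilon|x|+(1-\varepsilon)\mathbb E\min(|x|,|V|)\big].
$$
So $\psi$ is strictly increasing in $|x|$, and
$$
\psi(x)\le\varepsilon(|x|+1),\qquad|\psi'(x)|\le\varepsilon+\mathbf 1\{|x|\le\varepsilon\}\quad\text{a.e.}\tag{6}
$$
Since $\|\Phi(x)-\Phi(y)\|^2=2\psi(x-y)$, we also have
$$
\langle\Phi(x),\Phi(y)\rangle=\psi(x)+\psi(y)-\psi(x-y),\tag{7}
$$
and $S(F,y)=2\mathbb E\psi(X-y)-\mathbb E\psi(X-X')$ for independent $X,X'\sim F$.

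The Chebyshev coefficients of any $f\in\mathcal A$ are at most $2^DBe^{-\beta|k|_1}$, by the contour shift in Appendix A. Truncate the expansion at degree $O(\ln T)$ and round the coefficients to multiples of $T^{-2}$. This changes $f$ by $O(1/T)$ on the cube. The resulting polynomials form a finite set $\mathcal F$, with total degree at most $q=O(\ln T)$ and
$$
\ln|\mathcal F|\le C\ln^{D+1}T.
$$
Round $z_t$ and $y_t$ to grids of mesh $1/T$ as well. Since $\psi$ and the corrections are uniformly Lipschitz, these changes alter the $S$-regret by $O(1)$.

From now on, covariates and outcomes lie on the grids, the learner forecasts on the outcome grid, and $\rho$ is a distribution on $\mathcal F$. All outcomes and all values $f(z)$ on the cube lie in an interval $I$ of length $O(1)$. Put $\Psi=\varepsilon(|I|+1)$, which bounds $\psi$ on $I-I$. For $f,f'\in\mathcal F$ and $z\in\mathbb R^D$, define
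$$
h_{f,f'}(z)=\min\{1,\ \psi(f(z)-f'(z))/\Psi\}.
$$
The truncation at $1$ has no effect on the cube.

**Lemma 8 (Dictionary).** *There are a constant $C_1$ and an integer $K\le Cr^D\ln^{D+1}T$ with the following property. For any $z_1,\dots,z_T$, one can choose $K$ of the functions $h_{f,f'}$ so that, with $g_t\in[0,1]^K$ their values at $z_t$,*
$$
\min_{\theta\in\mathbb R^K}\Big\{|\theta|^2+\sum_t\big(h_{f,f'}(z_t)-\theta^\top g_t\big)^2\Big\}\le C_1\varepsilon T\qquad\text{for all }f,f'\in\mathcal F.\tag{8}
$$

We prove this in Section B.4.

### B.2 Guessing a sample and a dictionary

A *guess* consists of $K$ pairs from $\mathcal F$ and the uniform distribution $\nu$ on a list of $n_0=\lceil r^2\ln(4T)\rceil$ members of $\mathcal F$. Given a guess, call $z_1,\dots,z_T$ *admissible* if (8) holds with the guessed pairs. Call $\rho$ *compatible* if
$$
\sup_x|F_t^\rho(x)-F_t^\nu(x)|\le\varepsilon\qquad\text{for all }t\le T.\tag{9}
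$$
The compatible mixtures form a compact set containing $\nu$.

For every sequence and every $\rho$, some guess makes the sequence admissible and $\rho$ compatible. Lemma 8 supplies the pairs. For $\nu$, sample the list independently from $\rho$. By the Dvoretzky–Kiefer–Wolfowitz inequality [26], (9) fails at a given $t$ with probability at most $2e^{-2n_0\varepsilon^2}<1/T$.

**Lemma 9 (One guess).** *For each guess, some strategy has $S$-regret at most $Cr^{D-1}\ln^{D+2}T$ against all compatible mixtures, on all admissible sequences.*

**Proof of Proposition 5.** Run the strategies of all guesses, letting each act arbitrarily once the covariates have no admissible continuation. Their losses are squared distances of size at most $2\Psi$. The function $x\mapsto e^{-\|x\|^2/(4\Psi)}$ is concave on $\|x\|^2\le2\Psi$. The exponentially weighted average of the strategies therefore has regret at most $4\Psi\ln(\#\text{guesses})$ against each of them [27, Section 3.3]. This is at most
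$$
C\varepsilon(n_0+2K)\ln|\mathcal F|\le Cr^{D-1}\ln^{2D+2}T,
$$
because $D\ge2$. Now add the bound of Lemma 9. ∎

### B.3 Proof of Lemma 9

**Step 1: duality.** Fix a guess that has an admissible sequence. Consider the finite game in which the adversary must keep the covariates extendable to an admissible sequence. The payoff is the regret against the best compatible mixture.

Apply the minimax theorem in each round, working backwards as in [20]. The loss is convex in the forecast, and against an outcome law $Q$ the best forecast is $Q$. So the value of the game is the expected regret of forecasting $Q_t$, for some process in which $z_t$ and the conditional law $Q_t$ of $y_t$ are functions of $y_1,\dots,y_{t-1}$.

Put $\xi_t=\Phi(y_t)-\mu(Q_t)$ and $\Delta_t=\mu(F_t^\rho)-\mu(Q_t)$. Expanding the squares, the value is
$$
\mathbb E\max_{\rho\text{ compatible}}\ \sum_t\big(2\langle\xi_t,\Delta_t\rangle-\|\Delta_t\|^2\big).\tag{10}
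$$

**Step 2: moving the noise to earlier rounds.** In round $t$, draw $\vartheta_t\sim\nu$ jointly with $y_t$, so that $\vartheta_t(z_t)$ and $y_t$ have the quantile coupling of $F_t^\nu$ and $Q_t$. Let $\mathbb E_{t-1}$ denote expectation given all draws before round $t$. Conditionally on these draws, $\vartheta_t$ has law $\nu$.

For $s\le t$ define
$$
w_{ts}=g_s^\top\Big(I_K+\sum_{j\le t}g_jg_j^\top\Big)^{-1}g_t,\qquad \zeta_{ts}=\Phi(\vartheta_t(z_s))-\mu(F_s^\nu),
$$
and put $\eta_s=\sum_{t\ge s}w_{ts}\zeta_{ts}$. The weight $w_{ts}$ is determined before the draws of round $t$. Also $\mathbb E_{t-1}\zeta_{ts}=0$ and $\|\zeta_{ts}\|^2\le2\Psi$. Thus each $\eta_s$ is a sum of martingale differences.

Apply Lemma 2 with $u_t=g_t$ and $\lambda=1$. We have $\sum_{s\le t}w_{ts}^2=g_t^\top A_t^{-1}(A_t-I_K)A_t^{-1}g_t\le\ell_t$, so
$$
\mathbb E\sum_s\|\eta_s\|^2\le2\Psi K\ln(1+T).\tag{11}
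$$
For $f\in\mathcal F$ put
$$
e_t(f)=\psi(f(z_t)-y_t)-\sum_{s\le t}w_{ts}\,\psi\big(f(z_s)-\vartheta_t(z_s)\big),\qquad M_t(f)=\mathbb E_{t-1}e_t(f)-e_t(f).
$$
By (7),
$$
\langle\xi_t,\Delta_t\rangle-\sum_{s\le t}w_{ts}\langle\zeta_{ts},\Delta_s\rangle=\int M_t(f)\,\rho(df)+M_t',\tag{12}
$$
where $M_t'$ does not depend on $\rho$ and $\mathbb E_{t-1}M_t'=0$. Indeed, the terms $\psi(f(z_s))$ vanish on centring. What remains in $M'_t$ is the centred version of $\psi(y_t)-\sum_sw_{ts}\psi(\vartheta_t(z_s))$, plus $\sum_sw_{ts}\langle\zeta_{ts},\mu(Q_s)\rangle-\langle\xi_t,\mu(Q_t)\rangle$.

**Step 3: the remaining variance.** Put $\sigma=r^{D-1}$. Then $\sigma^2=\varepsilon^3T$ and $\sigma\ge1/\varepsilon$. Write $e_t(f)=e_t'+e_t''(\vartheta_t)$, where
$$
e_t'=\psi(f(z_t)-y_t)-\psi(f(z_t)-\vartheta_t(z_t)),\qquad
e_t''(\vartheta)=\Psi\Big(h_{f,\vartheta}(z_t)-\sum_{s\le t}w_{ts}h_{f,\vartheta}(z_s)\Big).
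$$
For fixed $\vartheta$, apply Lemma 2(i) and (iii) with $v_t=h_{f,\vartheta}(z_t)$. Every path is admissible, so (8) gives
$$
\sum_te_t''(\vartheta)^2\le C_1\Psi^2\varepsilon T\le C\sigma^2
$$
on every path. Integrating over the fixed law $\nu$ gives $\sum_t\mathbb E_{t-1}e_t''(\vartheta_t)^2\le C\sigma^2$. Since $|e_t'|\le\Psi$, we also get $|M_t(f)|\le C\sigma$.

Under the quantile coupling, almost every $x$ lies between $y_t$ and $\vartheta_t(z_t)$ with probability $|Q_t(x)-F_t^\nu(x)|$. Hence
$$
\mathbb E_{t-1}(e_t')^2\le\Psi\int_I|\psi'(f(z_t)-x)|\,|Q_t(x)-F_t^\nu(x)|\,dx.
$$
By (6), the first factor in the integral has $L^1(I)$ norm $O(\varepsilon)$ and $L^2(I)$ norm $O(\sqrt\varepsilon)$. For compatible $\rho$, put $\delta_t=\|Q_t-F_t^\rho\|_{L^2}$. Then (9) and Cauchy–Schwarz give
$$
\mathbb E_{t-1}(e_t')^2\le C\varepsilon(\varepsilon^2+\sqrt\varepsilon\,\delta_t)\le C(\varepsilon^3+\delta_t^2).
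$$
Using (5), we conclude that on every path, for every $f$ and every compatible $\rho$,
$$
W(f):=\sum_t\mathbb E_{t-1}M_t(f)^2\le C\sigma^2+\frac C\varepsilon\sum_t\|\Delta_t\|^2.\tag{13}
$$

**Step 4: conclusion.** Let $\lambda=c/\sigma$ with $c$ small. Then $|\lambda M_t(f)|\le1$. Since $\lambda\le c\varepsilon$, (13) gives $\lambda W(f)\le C\sigma+\frac14\sum_t\|\Delta_t\|^2$.

Sum (12) over $t$, and use $2\langle\eta_s,\Delta_s\rangle\le2\|\eta_s\|^2+\frac12\|\Delta_s\|^2$. The sum in (10) is then at most
$$
2\sum_s\|\eta_s\|^2+2\max_{f\in\mathcal F}\Big(\sum_tM_t(f)-\lambda W(f)\Big)+2\sum_tM_t'+C\sigma,
$$
which does not depend on $\rho$.

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ implies $\mathbb E\exp(\lambda\sum_tM_t(f)-\lambda^2W(f))\le1$. So the maximum has expectation at most $\lambda^{-1}\ln|\mathcal F|$. Together with (11), this bounds (10) by
$$
C\varepsilon K\ln T+C\sigma\ln^{D+1}T\le Cr^{D-1}\ln^{D+2}T.\qquad∎
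$$

### B.4 Proof of Lemma 8

We use two published results.

- **Partitioning** [22, Theorem 1.4]. For a finite absolutely continuous measure on $\mathbb R^D$ and any $d\ge1$, there is a nonzero polynomial $P$ of degree at most $d$ such that each connected component of $\{P\ne0\}$ carries at most a fraction $Cd^{-D}$ of the mass.
- **Counting** [23, Theorem 1.1]. There are at most $Cd^D$ such components. The zero set of a nonzero polynomial of degree at most $d_0\le d$ meets at most $Cd_0d^{D-1}$ of them.

**Step 1: an approximating subspace.** Around each $z_t$ take a ball so small that each of the finitely many functions $h=h_{f,f'}$ varies by at most $1/T$ on it. Give each ball unit mass, spread uniformly. Partition the sum of these measures with $d=\lceil2qr\rceil$.

For a component $O$, let $v_O(t)$ be the mass of the $t$-th ball inside $O$. The vectors $v_O\in\mathbb R^T$ span a space $U$ of dimension $k\le Cd^D$.

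For nonconstant $h$ and $0<x<1$, the level set $\{h=x\}$ has the form $\{(f-f')^2=\text{const}\}$. It meets every $O$ with $\inf_Oh<x<\sup_Oh$, since $O$ is connected. There are therefore at most $Cqd^{D-1}$ such components. Integrating over $x$ gives
$$
\sum_O\big(\sup_Oh-\inf_Oh\big)\le Cqd^{D-1}.
$$
This also holds for constant $h$. Put $\tilde h=\sum_O(\inf_Oh)\,v_O\in U$. Then
$$
\sum_t|h(z_t)-\tilde h_t|\le1+CTd^{-D}\cdot qd^{D-1}\le C\varepsilon T=:\tau,
$$
where $\tau\ge1$. Each summand is at most $1$. So every vector $h=(h(z_t))_t$ has squared distance at most $\tau$ from $U$.

**Step 2: choosing the dictionary.** Start with an empty matrix $G$. While some vector $h$ satisfies $h^\top(\tau I_T+GG^\top)^{-1}h>7$, append it as a column of $G$. Each step multiplies $\det(I_T+GG^\top/\tau)$ by more than $8>e^2$.

After $j\ge1$ steps, write $G=G_1+G_2$ by projecting the columns on $U$ and $U^\perp$. Then $G^\top G=G_1^\top G_1+G_2^\top G_2$. Concavity of $\ln\det$ gives
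$$
2j\le\ln\det(I_j+G_1^\top G_1/\tau)+\mathrm{tr}(G_2^\top G_2)/\tau\le k\ln(1+jT)+j.
$$
Since $\ln(1+jT)\le\ln(4kT)+j/(2k)$, we get $j\le2k\ln(4kT)\le Cr^D\ln^{D+1}T$. So the process stops. At that point every $h$ satisfies
$$
\min_\theta\{\tau|\theta|^2+|h-G\theta|^2\}=\tau\,h^\top(\tau I_T+GG^\top)^{-1}h\le7\tau.
$$
As $\tau\ge1$, this gives (8). Pad the list to length $K$ with $h_{f,f}=0$. ∎

## C Proof of the Lower Bounds

We draw a parameter $w$ from a prior and then generate independent rounds. In each round the experts' input $\iota$ has a fixed law, and $y$ is drawn from the forecast of a mixture $\rho_w$ that is affine in $w$. Let $p_w(y\mid\iota)$ be the density of $y$, or its mass function when $D=0$. Let $\varphi_w(\iota,\omega)$ be its characteristic function, and write $\partial_m=\partial/\partial w_m$.

**Lemma 10 (van Trees).** *Suppose that $p_w$ is bounded away from zero wherever it depends on $w$, and that one round has Fisher information at most $I_m$ about $w_m$. Suppose that the prior density $\Pi$ has compact support, that $\sqrt\Pi$ is Lipschitz, and that $4\int(\partial_m\sqrt\Pi)^2\le J$ for all $m$. Let $\mathcal R_m$ be disjoint sets of pairs $(\iota,\omega)$, and put*
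$$
L_m=\mathbb E_\iota\int\mathbf 1_{\mathcal R_m}|\partial_m\varphi_w|^2d\Lambda.
$$
*Then any forecast based on $t$ earlier rounds has expected excess CRPS over $\rho_w$ at least $\sum_mL_m/(tI_m+J)$.*

We first use the lemma to prove Theorem 6. Summing its bound over $t=0,\dots,T-1$ bounds the average regret from below, and hence the regret on some sequence.

**Proof of Theorem 6 for $D=0$.** Let $N\ge2$. In each round choose $n\in[N-1]$ uniformly. Expert $n$ predicts the point $1$, and all others predict $0$.

The mixture gives weight $w_n\in[0,1/(4N)]$ to each uncorrected expert $n<N$. It gives weight $1/4$ to expert $N$ shifted by $1$, and the rest to expert $N$ uncorrected. Thus $y$ is Bernoulli with mean $1/4+w_n$.

Take independent priors proportional to $\sin^2(4\pi Nw_n)$. Let $\mathcal R_n$ consist of the input that selects $n$, with all frequencies. Then $I_n\le C/N$, $J\le CN^2$ and $L_n=1/(N-1)$. The regret is at least
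$$
cN\sum_{t<T}\frac1{t+N^3}\ge cN\ln T.
$$
For $N=1$, let the expert predict $0$ and shift it by $1$ with probability $1/4+w_1$. The same computation applies with $L_1=1$. ∎

**Proof of Theorem 6 for $D\ge1$.**

*The mixtures.* Let $g$ be the density on $[0,1]$ proportional to $\sin^{2D+2}(\pi x)$, and let $\hat g(\xi)=\int g(x)e^{2\pi i\xi x}dx$. Then $|\hat g(\xi)|\le C(1+|\xi|)^{-D-1}$, and $\hat g(j)=0$ for integers $j>D+1$. Let $G$ be the product of $D+1$ copies of $g$, with Fourier transform $\hat G$.

Fix a large constant $k_0>4(D+1)$ and an integer $K\ge2k_0$. The coordinates of $w$ are indexed by $m=(n,k,j)$, where $n\in[N]$, $k_0\le k\le K$ and $j\in\mathbb Z^D\cap[k/4,k/2]^D$. Put
$$
S_n(\theta_0,\theta)=\sum_{k,j}w_{n,k,j}\cos2\pi(k\theta_0+\langle j,\theta\rangle).
$$
Whenever $\|S_n\|_\infty\le1$, the function $G(1+S_n)$ is a probability density. Let $a=1/(4+16D\cosh\beta)$, and define $\rho_w$ as follows.

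- With probability $1/2$, use expert $1$ with a constant shift uniform on $[0,1/2]$.
- For each $n$, with probability $1/(2N)$, use expert $n$ with $f(z)=a(\theta_0+4\langle\theta,z\rangle)$, where $(\theta_0,\theta)$ has density $G(1+S_n)$.

All these corrections are affine and belong to $\mathcal A$.

*The prior.* Let $\alpha^{-2}=C_2K^{D+1}\ln(NK)$. Let $\Pi_0$ make the $w_m$ independent, with density $\alpha^{-1}\cos^2(\pi w_m/2\alpha)$ on $[-\alpha,\alpha]$. At any fixed point, Hoeffding's inequality gives
$$
\Pi_0(|S_n|>1/4)\le2(NK)^{-C_2/32}.
$$
Each $S_n$ is periodic and $O(K^{D+2})$-Lipschitz. A union bound over $n$ and a grid of $K^{O(1)}$ points therefore gives $\Pi_0(\max_n\|S_n\|_\infty\le1/2)\ge1/2$, once $C_2$ is large.

Take
$$
\Pi\ \propto\ \Pi_0\cdot\big(1-\max_n\|S_n\|_\infty\big)_+^2.
$$
The normalising constant is at least $1/8$, and $\max_n\|S_n\|_\infty$ is $1$-Lipschitz in each $w_m$. Hence we may take $J=C\alpha^{-2}$.

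*The inputs.* In each round select an expert uniformly, and draw $u$ uniformly from $[0,1]^D$. The selected expert has $Z=u/4$, and the others have $Z=0$. Either every expert has $X=0$, or every expert has $X$ equal to the first coordinate of its $Z$. In both cases $y\in[0,3/4]$.

Write $\omega=2\pi\xi/a$, and fix $m=(n,k,j)$. If $n$ is not selected, then $\partial_m\varphi_w=0$, because $\hat g(j_1)=0$. If $n$ is selected, then
$$
|\partial_m\varphi_w|=\frac1{4N}\big|\hat G(\xi-k,\ \xi u-j)+\hat G(\xi+k,\ \xi u+j)\big|.\tag{14}
$$

*Fisher information.* The density of $y$ depends on $w$ only on $[X,X+1/4]$, where $X\le1/4$ is the selected expert's value. On that interval, the uniform component alone has density $1$. So the information is at most $\mathbb E\int(\partial_mp_w)^2dy$.

For each coordinate $i$ we have $\mathbb E|\hat g(\xi u_i-j_i)|^2\le C/(1+|\xi|)$. Plancherel's theorem and (14) thus bound the information by
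$$
\frac C{N^3}\int_{\mathbb R}\frac{|\hat g(\xi-k)|^2}{(1+|\xi|)^D}\,d\xi\le\frac C{N^3k^D}=:I_m.
$$
The last inequality uses $k\le(1+|\xi|)(1+|\xi-k|)$ and the decay of $\hat g$.

*Loss.* Choose $c_0\in(0,1/2)$ such that $|\hat G|\ge3/4$ on $[-c_0,c_0]^{D+1}$. Let $\mathcal R_m$ be the set where $n$ is selected, $|\xi-k|\le c_0$ and $|\xi u-j|_\infty\le c_0$. These sets are disjoint.

For large $k_0$, the second term in (14) has modulus at most $1/4$ on $\mathcal R_m$, so $|\partial_m\varphi_w|\ge1/(8N)$ there. The permitted frequencies have $\Lambda$-measure at least $ck^{-2}$. For each of them, the permitted inputs have probability at least $cN^{-1}k^{-D}$. Thus $L_m\ge cN^{-3}k^{-D-2}$.

*Summing.* Each $k$ has at least $cNk^D$ indices $m$. By Lemma 10, the expected excess loss after $t$ rounds is at least
$$
\frac{cN\sum_{k=k_0}^Kk^{D-2}}{t+N^3K^{2D+1}\ln(NK)}.\tag{15}
$$
For $D=1$ take $K=\lfloor T^{1/12}\rfloor$. The numerator is at least $cN\ln T$. Since $N^3\le\sqrt T$, the denominator is at most $t+CT^{3/4}\ln T$. Summing over $t<T$ gives $cN\ln^2T$.

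For $D\ge2$ take $N=1$, $X=0$ and $K=\lfloor(T/\ln T)^{1/(2D+1)}\rfloor$. Then (15) is at least $cK^{D-1}/T$ for every $t\le T$. Summing gives $cK^{D-1}$. ∎

**Proof of Lemma 10.** We follow [21]. Let $\hat\varphi$ be the characteristic function of the forecast. Its expected excess CRPS is $\mathbb E\int|\hat\varphi-\varphi_w|^2d\Lambda$.

Fix the current input and frequency, with $(\iota,\omega)\in\mathcal R_m$. Put
$$
s=\partial_m\ln\Big(\Pi(w)\prod_{i\le t}p_w(y_i\mid\iota_i)\Big).
$$
The summands of $s$ are uncorrelated, so $\mathbb Es^2\le tI_m+J$. As a function of the data, $\hat\varphi$ does not depend on $w$. Neither does $\partial_m\varphi_w$, since $\rho_w$ is affine. Integration by parts in $w_m$ therefore gives $\mathbb E[(\hat\varphi-\varphi_w)s]=\partial_m\varphi_w$. By Cauchy–Schwarz,
$$
\mathbb E|\hat\varphi-\varphi_w|^2\ge\frac{|\partial_m\varphi_w|^2}{tI_m+J}.
$$
Integrate over $\mathcal R_m$ and sum over $m$. ∎

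**Proof of Corollary 7.** Run the split algorithm through the sample, and average the $T$ maps from covariate to forecast that it uses. By convexity of CRPS and independence of the examples, the expected excess risk of this average is at most the bound of Theorem 4 divided by $T$. The lower bound is (15) at $t=T$. ∎
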